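# Systems of Linear Inequalities with a Few Violations: An Asymptotically Sharp Function-Counting Bound

Claude

*Autonomous unpublished manuscript*

*Abstract*—Cover's theorem states that $N$ patterns in general position in $d$-space have exactly $C(N,d)$ linearly separable dichotomies, so that their separating capacity is $2d$. This paper determines what general position guarantees when $k$ patterns may be misclassified. For fixed $k$, bounded $N/d$, and $d\to\infty$, at least $(1-o(1))\,C(N,d+2k)$ dichotomies are separable with $k$ errors. Points on the moment curve show that this is best possible. Each error is therefore worth two degrees of freedom, where the elementary argument gives one, and for fixed $k$ the guaranteed capacity is $2d+4k-o(1)$.

When $d$ is large and $k$ is at most a small constant multiple of $d$, the weaker capacity bound $2d+2.2k$ is proved. A dual form of the main theorem bounds the number of dichotomies in which every pattern is extreme.

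## I. Definitions and History of Counting with Errors

Let $X=\{x_1,\dots,x_N\}$ be a set of pattern vectors in $\mathbb R^d$. It is in *general position* if any $d$ or fewer of its members are linearly independent. A nonzero vector $w$ is then orthogonal to at most $d-1$ patterns.

A *dichotomy* of $X$ is a vector of labels $y\in\{-1,1\}^N$. It is *separable with $k$ errors* if some $w\in\mathbb R^d$ satisfies all but at most $k$ of the inequalities

$$y_i\,(w\cdot x_i)>0,\qquad i=1,\dots,N. \tag{1}$$

When $k=0$ it is called *separable*. A dichotomy is separable with $k$ errors exactly when it differs from a separable one in at most $k$ labels. Let $C_k(X)$ be the number of such dichotomies.

The function-counting theorem of Schläfli and Cover [1], [2] says that, in general position, $C_0(X)$ equals

$$C(N,d)=2\sum_{i=0}^{d-1}\binom{N-1}{i}. \tag{2}$$

For $k\ge1$ the count depends on the configuration, as an example in Section III shows. The problem is then to find the number of dichotomies that general position alone guarantees. An elementary argument, repeated in Section II, gives

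$$C_k(X)\ge C(N,d+k). \tag{3}$$

The main result doubles the gain in (3). Throughout, $\log$ is to base 2.

*Theorem 1 (Function Counting with Errors):* There is an absolute constant $d_0$ such that, for $d\ge d_0$ and $k\ge1$, every set $X$ of $N$ patterns in general position in $\mathbb R^d$ satisfies

$$C_k(X)\ge(1-\varepsilon)\,C(N,d+2k)+\varepsilon\,C(N,d+k),\qquad \varepsilon=\min\left\{1,\ \frac{5kN}{d\log\log d}\right\}. \tag{4}$$

For all $N,d,k$, some set $X$ in general position has $C_k(X)\le C(N,d+2k)$. Consequently

$$\min_X C_k(X)=(1-o(1))\,C(N,d+2k) \tag{5}$$

whenever $d\to\infty$ and $kN/d=o(\log\log d)$. In particular, (5) holds for fixed $k$ and bounded $N/d$.

Some restriction on $N$ is necessary in (5). Indeed $C_k(X)\le C(N,d)\sum_{j\le k}\binom Nj$, and for fixed $k$ this is $o(C(N,d+2k))$ when $N/d^2\to\infty$.

Error-tolerant capacity has been studied mostly for random patterns. Gardner and Derrida [4] treated it by the replica method. Venkatesh and Psaltis [5] showed that the capacity stays linear in $d$ when a fraction $\theta<1/2$ of errors is allowed. Their lower bound $2d/(1-2\theta)$ is the one that corresponds to (3).

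The closest work on arbitrary configurations concerns a dual problem, described in Section VII. Roudneff [6] conjectured that cyclic arrangements have the most cells bounded by every hyperplane, once the number of hyperplanes exceeds twice the dimension. Montejano and Ramírez Alfonsín [7] asked whether this also holds with fewer hyperplanes. Hernández-Ortiz, Knauer, and Montejano [9] extended the question to all $k$. For vectors, it asks whether the moment curve minimizes $C_k(X)$.

The published answers cover Lawrence oriented matroids [7], small ranks and other special parameters [8], [9], and the limit of many hyperplanes in a fixed dimension [10]. Theorem 1 gives an asymptotic answer for all configurations in general position when the dimension is proportional to the number of patterns. It does not assert that the moment curve is an exact minimizer.

## II. Separability with Errors

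The count will be obtained from a game. Let $S\subseteq\{-1,1\}^n$ and $H\subseteq\{1,\dots,n\}$. Labels $y_1,\dots,y_n$ are chosen in that order. The *opponent* chooses $y_i$ for $i\in H$, and the *player* chooses the other labels. Both know $H$ and all earlier moves. Call $H$ *winning for $S$* if the player can force $y\in S$. Every subset of a winning set is winning.

The first lemma is the counting identity for order-shattering of Anstee, Rónyai, and Sali [11], in a game form similar to that of Felszeghy, Ráth, and Rónyai [12].

*Lemma 1:* Exactly $|S|$ sets are winning for $S$. If $S=-S$ and $n\ge1$, exactly $|S|/2$ of them omit position 1.

*Proof:* The case $n=0$ is immediate. For $n\ge1$, let $S_+$ and $S_-$ be the sections of $S$ at $y_1=1$ and $y_1=-1$. Let $\mathcal W_+$ and $\mathcal W_-$ be their families of winning subsets of $\{2,\dots,n\}$.

A set $H$ omitting 1 is winning exactly when $H\in\mathcal W_+\cup\mathcal W_-$. The set $H\cup\{1\}$ is winning exactly when $H\in\mathcal W_+\cap\mathcal W_-$. By induction, the total is $|\mathcal W_+|+|\mathcal W_-|=|S|$. If $S=-S$, negating all moves shows that $\mathcal W_+=\mathcal W_-$, which gives the second claim. ∎

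From now on, $X$ is in general position, its patterns are listed in some order, and $S$ is the set of dichotomies separable with $k$ errors.

*Lemma 2:* Suppose that $y_1,\dots,y_p$ have been chosen, where $0\le p\le N$, and that some $w\ne0$ satisfies

$$\#\{i\le p:\ y_i(w\cdot x_i)<0\}+\#\{i\in H,\ i>p:\ w\cdot x_i\ne0\}\le k. \tag{6}$$

Then the player can win from this position.

*Proof:* At each remaining turn, the player chooses $y_i$ so that $y_i(w\cdot x_i)\ge0$. At the end, (6) shows that at most $k$ of the products $y_i(w\cdot x_i)$ are negative.

The patterns orthogonal to $w$ number at most $d-1$ and are therefore independent. Choose $w'$ with $w'\cdot x_i=y_i$ on all of them. For small $\delta>0$, the vector $w+\delta w'$ violates at most $k$ of the inequalities (1). ∎

Two consequences will be needed. First, every $H$ with $|H|\le d+k-1$ is winning: take $p=0$ and choose $w\ne0$ orthogonal to $\min\{|H|,d-1\}$ of the opponent's patterns. Together with Lemma 1, this proves (3).

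Second,

$$C_k(X)=2^N\qquad\text{if }N\le d+2k. \tag{7}$$

To see this, choose $w\neq0$ orthogonal to $\min\{N,d-1\}$ patterns. At most $2k+1$ patterns remain, so for any dichotomy either $w$ or $-w$ satisfies (6) with $p=N$.

To prove Theorem 1, the opponent must be allowed $k$ further moves. The argument uses the following form of a theorem of Erdős [13].

*Lemma 3:* Let $G$ have $L$ elements, and let $B\subseteq G^k$ have density $b=|B|/L^k$. If $b^{3^k}>5k^2/L$, there are pairwise disjoint three-element sets $T_1,\dots,T_k\subseteq G$ with $T_1\times\dots\times T_k\subseteq B$.

*Proof:* Draw $k$ ordered triples from $G$, with all $3k$ entries independent and uniform. We claim that all $3^k$ transversals lie in $B$ with probability at least $b^{3^k}$.

For $k=1$ this is clear. For $k>1$, let $(a_1,a_2,a_3)$ be the last triple, and put

$$B'=\{z\in G^{k-1}:\ (z,a_j)\in B\text{ for }j=1,2,3\}.$$

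Let $b'$ be the density of $B'$. Its expectation is the mean cube of the densities of the fibers of $B$ over $G^{k-1}$, so $E(b')\ge b^3$. By induction and convexity, the required probability is at least $E\big((b')^{3^{k-1}}\big)\ge b^{3^k}$.

Two of the $3k$ entries coincide with probability at most $\binom{3k}{2}/L<5k^2/L$. Hence some draw has distinct entries and all its transversals in $B$. ∎

*Definition:* Let $Q$ and $G$ be disjoint subsets of $X$, with $|Q|=q$ and $|G|=L=d+2k-1$. Let $J=(a_1,\dots,a_k)$ be an ordered tuple of distinct members of $G$. A pair $(\sigma,\tau)\in\{-1,1\}^Q\times\{-1,1\}^k$ is *attainable at $J$* if some $w$ satisfies the following conditions.

1. $\sigma_x(w\cdot x)>0$ for every $x\in Q$.
2. $\tau_i(w\cdot a_i)>0$ for $i=1,\dots,k$.
3. $w\cdot x\ne0$ for at most $k$ members $x$ of $G$ outside $J$.

The tuple $J$ is *free* if there is a single $\sigma$ such that $(\sigma,\tau)$ is attainable at $J$ for every $\tau$.

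*Lemma 4:* Among the ordered $k$-tuples of distinct members of $G$, the fraction that are not free is at most

$$2^{\,1+k2^q}\left(\frac{5k^2}{L}\right)^{1/3^k}. \tag{8}$$

*Remarks:* At a free tuple, the player can commit to the labels $\sigma$ and still accommodate any labels on $J$. This costs no additional error, since it uses only the choice of *which* $k$ other patterns to give up. The proof sorts the non-free tuples by their obstructions, in the manner of the Erdős–Szekeres pigeonhole argument [15]. It then applies the ham-sandwich argument [14] to one class.

*Proof:* We may assume $L>5k^2$, since otherwise (8) exceeds 1. For each non-free $J$ and each $\sigma$, select a vector $\tau_J(\sigma)$ such that $(\sigma,\tau_J(\sigma))$ is not attainable at $J$. Call the function

$$\tau_J:\{-1,1\}^Q\to\{-1,1\}^k$$

the *signature* of $J$. There are at most $2^{k2^q}$ signatures.

Suppose that there are disjoint triples $T_1,\dots,T_k$ in $G$ whose transversals are all non-free and have a common signature $\tau^*$. The remaining $L-3k=d-k-1$ patterns of $G$ have an orthogonal complement $W$ of dimension $k+1$. On the unit sphere of $W$, define

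$$F(w)=\Big(\operatorname{median}_{x\in T_1}\,w\cdot x,\ \dots,\ \operatorname{median}_{x\in T_k}\,w\cdot x\Big). \tag{9}$$

This map is continuous and odd. By the Borsuk–Ulam theorem [14], every continuous odd map from a $k$-sphere to $\mathbb R^k$ has a zero. Let $F(w)=0$.

The vector $w$ is orthogonal to the $d-k-1$ patterns defining $W$ and to one pattern in each triple. These are already $d-1$ patterns, so $w$ is orthogonal to no other member of $X$. Each triple therefore contains one pattern with $w\cdot x>0$, one with $w\cdot x=0$, and one with $w\cdot x<0$. Also, $w$ has a well-defined sign vector $\sigma$ on $Q$.

In each $T_i$, choose the pattern $a_i$ for which $w\cdot a_i$ has sign $\tau^*(\sigma)_i$. Exactly $k$ other members of $G$ have $w\cdot x\ne0$. Thus $(\sigma,\tau^*(\sigma))$ is attainable at $(a_1,\dots,a_k)$, contrary to the definition of the signature.

By Lemma 3, each signature class has density at most $(5k^2/L)^{1/3^k}$ in $G^k$. Tuples with distinct entries make up a fraction at least $1-\binom k2/L\ge\frac12$ of $G^k$. Summing over the signatures gives (8). ∎

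*Proof of the lower bound in Theorem 1:* Put $\lambda=\log\log d$. By (3) and (7), we may assume $\varepsilon<1$ and $N>d+2k$. Then $k<\lambda/5$.

List the patterns in a uniformly random order. Independently, choose $H$ uniformly among the subsets of $\{2,\dots,N\}$ of size $L=d+2k-1$. Let $p$ be the $k$th smallest element of $H$, and define:

- $G$, the set of patterns at the positions in $H$;
- $J$, the tuple formed by the first $k$ of these patterns;
- $Q$, the set of patterns at the player's positions before $p$.

If $J$ is free, then $H$ is winning. The player uses the corresponding labels $\sigma$ on $Q$. Whatever labels the opponent gives to $J$, attainability supplies a vector satisfying (6) after move $p$.

The $k$th smallest element of a uniform $L$-subset of $\{1,\dots,N-1\}$ has mean $kN/(L+1)$. Therefore

$$E|Q|=E(p)-k=1+\frac{kN}{L+1}-k\le\frac{kN}{d},$$

and Markov's inequality gives

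$$\Pr\{|Q|>\lambda/4\}\le\frac{4kN}{d\lambda}. \tag{10}$$

Now condition on $H$, $Q$, and the set $G$, with $q=|Q|\le\lambda/4$. The tuple $J$ is uniform among the ordered $k$-tuples of distinct members of $G$. We have

$$2^q\le(\log d)^{1/4},\qquad 3^k\le(\log d)^{1/3},\qquad 5k^2\le\lambda^2,\qquad L\ge d.$$

For large $d$, the logarithm of (8) is consequently at most

$$1+\lambda(\log d)^{1/4}-(\log d)^{-1/3}\log(d/\lambda^2).$$

This is asymptotic to $-(\log d)^{2/3}$. Hence, for $d\ge d_0$, the conditional probability that $J$ is not free is at most $1/\lambda\le kN/(d\lambda)$. Combined with (10), this shows that $H$ is winning with probability at least $1-\varepsilon$.

Fix an order of the patterns for which at least a fraction $1-\varepsilon$ of the $L$-subsets are winning. Let $f_h$ be the fraction of $h$-subsets of $\{2,\dots,N\}$ that are winning. Since subsets of winning sets are winning, $f_h$ is nonincreasing in $h$. Thus $f_h\ge1-\varepsilon$ for $h\le d+2k-1$, while $f_h=1$ for $h\le d+k-1$. By Lemma 1,

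$$C_k(X)=2\sum_h f_h\binom{N-1}{h}\ge C(N,d+k)+(1-\varepsilon)\big[C(N,d+2k)-C(N,d+k)\big].$$

This is (4). ∎

## III. Examples of Extremal Configurations

The remaining assertion of Theorem 1 is supplied by the moment curve. Let

$$x_i=(1,t_i,t_i^2,\dots,t_i^{d-1}),\qquad t_1<t_2<\dots<t_N. \tag{11}$$

A nonzero polynomial of degree less than $d$ has at most $d-1$ zeros. These patterns are therefore in general position, and a separable dichotomy has at most $d-1$ sign changes. Altering one label adds at most two sign changes. There are exactly $C(N,d+2k)$ sign sequences with at most $d+2k-1$ changes, so

$$C_k(X)\le C(N,d+2k). \tag{12}$$

This completes the proof of Theorem 1.

The dependence of $C_k(X)$ on $X$ already appears for six points in the plane, separated by arbitrary lines, so that $d=3$. For a convex hexagon, only the two alternating dichotomies need more than one error. Thus $C_1=62=C(6,5)$.

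For a regular pentagon together with its center, $C_1=64$. To check this, suppose that the center is positive. If at least four vertices are negative, change the label of the center. Otherwise, at most one change leaves a negative set that is empty, a single vertex, or two adjacent vertices.

Theorem 1 also applies to nonlinear surfaces $\{x:w\cdot\phi(x)=0\}$, provided that the measurement vectors $\phi(x_i)\in\mathbb R^d$ are in general position. The upper bound (12) holds along any curve $x(t)$, $t>0$, on which $w\cdot\phi(x(t))$ is continuous and has at most $d-1$ zeros for every $w\neq0$.

Table I gives such a curve for three families. For spheres, the bound on zeros follows from Rolle's theorem. The derivative of order $m+1$ has constant nonzero sign unless the function is a polynomial of degree at most $m$. For surfaces of degree $r$, the monomials become distinct powers of $t$, and Descartes' rule of signs applies. The last column is explained in Section V.

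**TABLE I.** Surfaces in $m$-space, with $k$ fixed and $d\to\infty$

| Surface | Degrees of freedom $d$ | Curve satisfying (12) | Guaranteed capacity with $k$ errors |
|---|---|---|---|
| hyperplane | $m+1$ | $(t,t^2,\dots,t^m)$ | $2(m+1)+4k-o(1)$ |
| sphere | $m+2$ | $(t,t^2,\dots,t^m)$ | $2(m+2)+4k-o(1)$ |
| degree at most $r$ | $\binom{m+r}{r}$ | $(t,t^{r+1},\dots,t^{(r+1)^{m-1}})$ | $2\binom{m+r}{r}+4k-o(1)$ |

## IV. Separability of Random Dichotomies

Give the patterns independent, equiprobable labels, and write

$$P(N,d)=2^{-N}C(N,d).$$

This is the probability of exact separability. It is also the probability that $N-1$ fair coins show at most $d-1$ heads. Under the hypotheses of Theorem 1, the probability of separability with $k$ errors is at least

$$(1-\varepsilon)P(N,d+2k)+\varepsilon P(N,d+k). \tag{13}$$

Suppose that $N=\lfloor\beta d\rfloor$ with $\beta>2$ fixed. Read backward from its last term, the sum (2) is asymptotically geometric with ratio $1/(\beta-1)$. Hence $C(N,d+j)/C(N,d)\to(\beta-1)^j$ for fixed $j$, as in [1, Section VI]. Theorem 1 now gives, for fixed $k$,

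$$\lim_{d\to\infty}\ \min_X\frac{C_k(X)}{C(N,d)}=(\beta-1)^{2k}, \tag{14}$$

where the minimum is over sets in general position. Above capacity, this is the exact limiting factor by which $k$ errors are guaranteed to multiply the probability of success. The bound (3) gives only its square root.

Wendel's theorem [3] extends in the same way. Let $x_1,\dots,x_N$ be random vectors that are almost surely in general position. Assume that their joint distribution is unchanged when any one vector is negated. Every fixed dichotomy is then separable with $k$ errors with the same probability, namely $2^{-N}E\,C_k(X)$. Taking all labels positive shows that (13) is a lower bound on the probability that some open half-space through the origin contains all but at most $k$ of the vectors.

## V. Separating Capacity with Errors

Let $x_1,x_2,\dots$ be an infinite sequence in general position in $\mathbb R^d$, with independent equiprobable labels. Let $N_k$ be the largest $n$ for which the first $n$ patterns are separable with $k$ errors. Cover's capacity theorem is the identity $E(N_0)=2d$. Call $E(N_k)$ the *capacity with $k$ errors*, and call its infimum over sequences in general position the *guaranteed capacity*.

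*Theorem 2:* For $d\ge d_0$ and $1\le k\le d$, every sequence in general position in $\mathbb R^d$ satisfies

$$E(N_k)\ge 2d+4k-\frac{60k^2}{\log\log d}. \tag{15}$$

A sequence on the moment curve satisfies $E(N_k)\le2d+4k$. Thus, for fixed $k$, the guaranteed capacity is $2d+4k-o(1)$ as $d\to\infty$.

*Proof:* With $X_n=\{x_1,\dots,x_n\}$,

$$E(N_k)=\sum_{n\ge1}2^{-n}C_k(X_n). \tag{16}$$

The identities $\sum_{n\ge0}2^{-n}\binom nj=2$ and $n\binom{n-1}{j}=(j+1)\binom n{j+1}$ give

$$\sum_{n\ge1}P(n,j)=2j,\qquad \sum_{n\ge1}n\big[P(n,j+1)-P(n,j)\big]=4(j+1). \tag{17}$$

The upper bound follows from (12), (16), and (17). For the lower bound, apply (4) to each $X_n$:

$$E(N_k)\ge2(d+2k)-\frac{5k}{d\log\log d}\sum_{j=d+k}^{d+2k-1}4(j+1).$$

The last sum is at most $4k(d+2k)\le12kd$, which proves (15). ∎

## VI. A Fixed Fraction of Errors

The bound (15) loses its force when $k$ is of order $\log\log d$. For larger $k$ we cannot prove the coefficient 4. The coefficient 2 implied by (3) can nevertheless be improved, even when $k$ is proportional to $d$.

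*Theorem 3:* There are absolute constants $c>0$ and $d_1$ such that, for $d\ge d_1$ and $1\le k\le cd$, every sequence in general position in $\mathbb R^d$ satisfies

$$E(N_k)\ge2d+2.2k. \tag{18}$$

If in addition $d\to\infty$ and $k/\sqrt d\to\infty$, then $\Pr\{N_k\ge2d+2.2k\}\to1$.

Two published results are needed. The first is McMullen's upper bound theorem [16]: a $t$-dimensional polytope with at most $s+t$ facets has at most

$$\binom{s+\lfloor t/2\rfloor}{s}+\binom{s+\lceil t/2\rceil-1}{s}\le2\binom{s+\lfloor t/2\rfloor}{s} \tag{19}$$

vertices. Its use on a random subset of the constraints follows Clarkson and Shor [17].

The second is the bounded-differences inequality [18]. Suppose that a function $f$ of $s$ independent signs changes by at most 1 when one sign changes. Then, for $a\ge0$, each of the events $f\ge Ef+a$ and $f\le Ef-a$ has probability at most $e^{-2a^2/s}$.

*Lemma 5:* There are an absolute constant $c>0$ and a sequence $\delta_s\to0$ in $[0,1]$ with the following property. Let $1\le s\le cd$, and let $\Omega$ consist of $d-1+2s$ patterns in general position in $\mathbb R^d$. Choose an $s$-subset $D\subseteq\Omega$ uniformly, and label it uniformly at random. With probability at least $1-\delta_s$, some $w\ne0$ is orthogonal to $d-1$ patterns of $A=\Omega\setminus D$ and disagrees with at most $0.362s$ labels of $D$.

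*Proof:* Put $\eta=10^{-4}$ and $c=4^{-1/\eta}$. It is enough to consider large $s$.

For each $s$-subset $K\subseteq A$, let $w_K\ne0$ be orthogonal to $A\setminus K$. This vector is unique up to scale and is orthogonal to no other pattern. Let $Y\subseteq\{-1,1\}^D$ be the set of sign vectors on $D$ of all the vectors $\pm w_K$. We first show that $Y$ is usually large.

Choose $K,K'\subseteq A$ independently and uniformly. Say that they *collide* if the sign vectors of $w_K$ and $w_{K'}$ on $D$ are equal or opposite. There are $|Y|/2$ classes up to sign, so

$$E\big(2/|Y|\big)\le\Pr\{\text{collision}\}. \tag{20}$$

Write

$$U=K\setminus K',\qquad U'=K'\setminus K,\qquad Z=A\setminus(K\cup K'),\qquad t=|U|=|U'|.$$

Since $|A|\ge d$, a union bound over subsets of $K$ gives

$$\Pr\{t<(1-\eta)s\}\le2^s(s/d)^{\eta s}\le2^{-s}. \tag{21}$$

Condition on $Z$, $U'$, and $K\cap K'$, with $t\ge(1-\eta)s$. This determines $w_K$ up to scale, because it is orthogonal to $Z\cup U'$. Fix one such vector $v$. The conditioning also determines the set $D\cup U$, of which $U$ is a uniform $t$-subset.

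The space $Z^\perp$ has dimension $t+1$. In it, consider the cone

$$\mathcal C=\{w\in Z^\perp:\ (v\cdot x)(w\cdot x)\ge0\text{ for all }x\in D\cup U\}.$$

The vector $v$ is in its interior. The cone contains no line, since $|Z\cup D\cup U|\ge d$. Its cross section is therefore a $t$-dimensional polytope with at most $s+t$ facets.

In a collision, one of $\pm w_{K'}$ lies in $\mathcal C$. This vector vanishes on exactly the $t$ independent constraints in $U$, so it spans an extreme ray. Different choices of $U$ give different rays. By (19), the conditional probability of a collision is at most

$$2\binom{s+\lfloor t/2\rfloor}{s}\Big/\binom{s+t}{s}.$$

The inequality $\binom ns2^s\le3^n$ bounds the numerator by $2\cdot2^{-s}3^{3s/2}$. For $j\ge s/2$, the ratio $\binom{s+j}{s}/\binom{s+j-1}{s}$ is at most 3. The denominator is therefore at least

$$3^{-\eta s}\binom{2s}{s}\ge\frac{3^{-\eta s}4^s}{2s+1}.$$

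Combining these estimates with (20) and (21), we obtain, for large $s$,

$$E\big(2^s/|Y|\big)\le\tfrac12+(2s+1)\left(\frac{3^{3/2+\eta}}{4}\right)^s\le e^{0.2618s}.$$

Here we used $\ln(3^{3/2+\eta}/4)<0.26174$. By Markov's inequality, $|Y|\ge2^se^{-0.262s}$ except with probability $e^{-0.0002s}$.

Fix a set $D$ with this property, and let $f$ be the Hamming distance from its random labels to $Y$. The bounded-differences inequality gives

$$e^{-0.262s}\le\Pr\{f=0\}\le e^{-2(Ef)^2/s}.$$

Hence $Ef\le\sqrt{0.131}\,s<0.36195s$. A second application shows that $f>0.362s$ has probability at most $e^{-2(0.00005)^2s}$. Both exceptional probabilities tend to zero. ∎

*Proof of Theorem 3:* Theorem 2 covers any bounded range of $k$ once $d$ is large, so assume that $k$ exceeds a sufficiently large absolute constant. Put $s=\lfloor k/1.362\rfloor$.

Let $n\ge d-1+2s$, and list $X_n$ in a uniformly random order. Choose the first $s$ labels uniformly. Let $H$ be a uniformly random subset of the other $n-s$ positions. Lemma 1, applied to each section of $S$, shows that $2^{-n}C_k(X_n)$ is the probability that the player can win from the resulting position.

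Let $g_h$ be this probability conditional on $|H|=h$. It is nonincreasing in $h$. For $h\le d-1$ it equals 1, by Lemma 2 with $w$ orthogonal to all the opponent's patterns.

For $h=d-1+s$, let $\Omega$ consist of the first $s$ patterns and the opponent's patterns. Conditional on $\Omega$, the first $s$ patterns form a uniform subset of it. With probability at least $1-\delta_s$, Lemma 5 supplies a vector for which the left side of (6) is at most $0.362s+s\le k$. Thus $g_h\ge1-\delta_s$ for all $h\le d-1+s$, and

$$2^{-n}C_k(X_n)\ge(1-\delta_s)P(n-s+1,d+s)+\delta_sP(n-s+1,d). \tag{22}$$

For $n<d-1+2s$, the left side is 1 by (7). Summing over $n$ and using (17),

$$E(N_k)\ge(s-1)+2d+2(1-\delta_s)s.$$

Since $3/1.362>2.2026$ and $\delta_s\to0$, this proves (18).

Finally, take $n=\lceil2d+2.2k\rceil$. For large $k$, the number $d+s-1$ exceeds $(n-s)/2$ by at least $0.001k$. If $k/\sqrt d\to\infty$, Chebyshev's inequality gives $P(n-s+1,d+s)\to1$. The last assertion now follows from (22). ∎

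## VII. Extreme Patterns

Let $X$ now consist of $N$ patterns in general position in $\mathbb R^r$, with $N>r$. Let $R_k(X)$ count the dichotomies that remain separable after every change of at most $k$ labels. These are the $k$-neighborly reorientations of [9]. For $k=1$, they are the dichotomies in which all $N$ patterns are extreme in the sense of [1, Section VII]. Taken up to sign, they are also the complete cells of [6].

*Theorem 4:* Let $k\ge1$, $r>2k$, and $d=N-r\ge d_0$. With $\varepsilon$ as in (4), every set $X$ of $N$ patterns in general position in $\mathbb R^r$ satisfies

$$R_k(X)\le(1-\varepsilon)\,C(N,r-2k)+\varepsilon\,C(N,r-k). \tag{23}$$

Points on the moment curve satisfy $R_k(X)\ge C(N,r-2k)$.

*Proof:* The linear dependencies among $x_1,\dots,x_N$ form a $d$-dimensional subspace of $\mathbb R^N$. Write it as

$$\{(w\cdot x_1^*,\dots,w\cdot x_N^*):\ w\in\mathbb R^d\}.$$

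The vectors $x_i^*$ form the Gale dual $X^*$ of $X$. A nonzero dependency has at least $r+1$ nonzero entries, and hence at most $d-1$ zeros. Therefore $X^*$ is in general position.

By the separation theorem, $y$ is not separable on $X$ exactly when the origin is in the convex hull of the vectors $y_ix_i$. This means that some nonzero dependency $z$ has $y_iz_i\ge0$ for all $i$. By the perturbation in Lemma 2, that happens exactly when $y$ is separable on $X^*$. Consequently

$$R_k(X)=2^N-C_k(X^*).$$

Now apply (4) and the identity $C(N,j)+C(N,N-j)=2^N$.

On the moment curve, every sequence with at most $r-1$ sign changes is separable, by a polynomial with one root at each change. A sequence with at most $r-1-2k$ sign changes therefore remains separable after any $k$ label changes. There are $C(N,r-2k)$ such sequences. ∎

The question raised in [7] concerns $N\le2r-2$. If $N/r\to\gamma$ with $1<\gamma<2$, almost every dichotomy is counted by $R_k$ for fixed $k$, and the informative quantity is the number of exceptions. Theorem 4 determines its minimum over sets in general position:

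$$\min_X\big[2^N-R_k(X)\big]=(1-o(1))\big[2^N-C(N,r-2k)\big]. \tag{24}$$

The moment curve attains this value asymptotically.

## VIII. Conclusions

The function-counting theorem has been extended to classification with errors. For a fixed number $k$ of errors and a bounded ratio $N/d$, general position guarantees $(1-o(1))C(N,d+2k)$ dichotomies as $d\to\infty$, and no asymptotically larger number can be guaranteed. The corresponding capacity is $2d+4k-o(1)$. An error supplies one degree of freedom by removing an inequality, and a second through the choice of which inequality to remove.

The sharp count has been proved only when $kN/d=o(\log\log d)$. For large $d$ and $k\le cd$, the guaranteed capacity has been placed between $2d+2.2k$ and $2d+4k$. Its value when $k$ is proportional to $d$ is not determined here.
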